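\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}[section]

\begin{document}

\title{Node repair on graphs with Moulin codes:\\ a proof by the Leibniz rule}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When a regenerating code is placed on a graph, helper nodes may combine the repair data on its way to the failed node. Patra and Barg proved that for Moulin codes, any set of helpers can compress its repair data to the size of one node. Their proof, as well as their later argument for general linear codes, relies on the repair theorem of Duursma, Li, and Wang. We give a short proof that starts from the definition of the codes and applies to all their parameters. The parity checks are collected into a single equation in a graded algebra, and differentiating this equation gives an explicit repair procedure. Determinant codes are a special case.

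The same formula yields the exact repair bandwidth of Moulin and determinant codes on any repair tree, assuming that each helper starts from its usual repair data and that messages travel toward the failed node. For these two families, this closes the gap between the known upper and lower bounds.
\end{abstract}

\section{Introduction}

A regenerating code with parameters $(n,k,d,\beta,l,M)$ spreads a file of $M$ symbols of a finite field $F$ over $n$ nodes, each of which holds $l$ symbols. Any $k$ nodes determine the file, and the contents of a failed node can be restored from any $d$ other nodes, called helpers, each of which supplies $\beta$ symbols. We consider only exact repair. The parameters obey the cutset bound \cite{Dimakis}
\begin{equation}\label{eq:cutset}
M\le\sum_{i=0}^{k-1}\min\{l,(d-i)\beta\},
\end{equation}
whose extreme points correspond to minimum storage (MSR) and minimum bandwidth (MBR) codes. Constructions between these extremes include determinant codes for $d=k$ \cite{EM16,EM19}, and cascade codes \cite{EM20} and Moulin codes \cite{DLW} for all $d\ge k$. According to a recent preprint of Tian \cite{Tian}, the last two families, together with space sharing, attain the best tradeoff possible for linear codes.

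Patra and Barg \cite{PB1,PB2} studied repair when the nodes are the vertices of a graph and every transmission over an edge is counted. If the data of a set $A$ of helpers is merely relayed, then $|A|\beta$ symbols leave this set. Combining the data en route, known as \emph{intermediate processing} (IP), can be cheaper. The main statement of \cite{PB2} on interior-point codes, Lemma~III.4 there, is that for Moulin codes the data of any set $A$ can be replaced by $l$ symbols computed from it.

Two proofs of this statement are known to us. The one in \cite{PB2} quotes the repair identity of Duursma, Li, and Wang \cite[Thm.~4.1]{DLW}, proves a spanning lemma for tensors, and expands the identity in suitable bases. The shorter one \cite[Thm.~III.4(a)]{PB3} observes that any linear repair map splits into a sum over the helpers. This removes the expansion, but it takes as given that a repair map using $\beta$ symbols per helper exists. Thus both proofs leave the main work to \cite{DLW}, where it is carried out with a co-wedge multiplication, two coboundary operators, and the relations among them.

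Our proof replaces this entire chain. We show that a file of a Moulin code is a solution $(g_1,\dots,g_d)$ of the equation
\[
x_1g_1+\dots+x_dg_d=0
\]
in an algebra with generators $x_1,\dots,x_d$, and that each node $h$ stores a linear combination $C_h$ of the $g_i$. Let $\partial$ be the signed derivative in the direction assigned to the failed node $f$. By the Leibniz rule, applying $\partial$ to the equation gives
\[
C_f=\sum_{i}x_i\,\partial g_i=\sum_{h}y_h\,\partial C_h,
\]
where $h$ runs over the helpers and the linear forms $y_h$ do not depend on the file. A set of helpers sends its part of the last sum.

Several ingredients come from earlier work. Passing partial sums along a tree is the method of \cite{PB1,PB3}. The operator $\partial$ is the transpose of the coboundary operator of \cite{DLW}, and our formula is a dual form of the repair identity of that paper. Its authors already point to the role of cochain homotopy and cohomology, and they trace the multilinear view of determinant codes to earlier work of Duursma and Li. Our computation of the rank of $\partial$ is the standard proof of exactness of the Koszul complex. What we add is the description of the code by one equation, which turns the repair identity into the product rule, and the consequences of the resulting formula.

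In Sec.~\ref{sec:bounds} we fix the model and recall a cut bound. The proof of the main result occupies Sec.~\ref{sec:ip} and uses no results from the papers cited above. In Sec.~\ref{sec:opt} we find the exact number of symbols that a set of helpers has to send when the other helpers supply their usual data. This answers, for Moulin and determinant codes, the question of the optimal IP bandwidth raised in \cite[Sec.~II]{PB2}. Other code families and data retrieval are discussed in Secs.~\ref{sec:other} and~\ref{sec:retrieval}.

\section{The Repair Model and a Lower Bound}\label{sec:bounds}

Let the file be uniformly distributed, let $C_h$ be the contents of node $h\in[n]$, and measure entropy in symbols of $F$. Fix a failed node $f$ and a set $D\subseteq[n]\setminus\{f\}$ of $d$ helpers. Helper $h$ derives from $C_h$ its repair data $S_h$, which consists of $\beta$ symbols. For a set of nodes $A$ we write $C_A=(C_h)_{h\in A}$ and $S_A=(S_h)_{h\in A}$.

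A \emph{repair tree} is a tree on $D\cup\{f\}$ with root $f$. In a \emph{repair protocol} on this tree, each helper $v$ sends to its parent a function of $S_v$ and of the messages of its children, and the root must recover $C_f$. The bandwidth of the protocol is the total number of symbols sent.

The following bound, whose argument appears in \cite[Lemma~II.1]{PB1}, is not needed until Sec.~\ref{sec:opt}.

\begin{lemma}\label{lem:cut}
Let $A,B\subseteq D$ be disjoint, and let $R_A$ be a message such that $H(C_f\mid R_A,S_{D\setminus A})=0$. Then
\[
H(R_A)\ge H(C_f\mid C_B)-(d-|A|-|B|)\beta .
\]
\end{lemma}
\begin{proof}
Given $C_B$, the value $C_f$ is determined by $R_A$ and the $S_h$ with $h\in D\setminus(A\cup B)$.
\end{proof}

For $|A|\ge d-k+1$, take $B=D\setminus A$ and enlarge it to a set $B'$ of $k-1$ helpers. Then $H(R_A)\ge H(C_f\mid C_{B'})=M-H(C_{B'})$. By the repair property, the entropy of a node given $i$ other nodes is at most $\min\{l,(d-i)\beta\}$, so
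\begin{equation}\label{eq:general}
H(R_A)\ge M-\sum_{i=0}^{k-2}\min\{l,(d-i)\beta\}.
\end{equation}
This is the bound of \cite[Lemma~II.2]{PB2} in the form given to it in \cite[Cor.~III.2]{PB3}. Its right-hand side equals $\min\{l,(d-k+1)\beta\}$ when \eqref{eq:cutset} is tight, and is smaller otherwise.

\section{Intermediate Processing for Moulin Codes}\label{sec:ip}

Fix integers $n>d\ge k\ge m\ge1$; the parameter $s$ of \cite{DLW,PB2} equals $m+1$. With $p,q\ge 0$ and $0^0=1$, put
\[
l_j=\sum_{p+q=j}(d-k)^p\binom kq,\qquad
\beta_j=\sum_{p+q=j-1}(d-k)^p\binom{k-1}q .
\]
We have $\beta_0=0$, and $l_j=\beta_j+\beta_{j+1}$ by Pascal's rule. The parameters of the Moulin code are $l=l_m$, $\beta=\beta_m$, and $M=dl_m-l_{m+1}$.

\subsection{Algebraic notation}

Let $P=\bigoplus_jP_j$ be the associative $F$-algebra with generators $x_1,\dots,x_d$ of degree one and relations
\begin{equation}\label{eq:rel}
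x_i^2=0,\qquad x_ix_j+x_jx_i=0\qquad(i\in[k],\ j\in[d]).
\end{equation}
In other words, $P$ is the skew tensor product of the free algebra on $x_{k+1},\dots,x_d$ and the exterior algebra on $x_1,\dots,x_k$. For $I\subseteq[k]$, let $x_I$ be the product of the $x_i$, $i\in I$, in increasing order. A basis of $P$ is formed by the words in $x_{k+1},\dots,x_d$ followed by some $x_I$, so $\dim P_j=l_j$.

We view the elements of $P_1$ as linear forms on $F^d$, with $x_i(u)$ the $i$th coordinate of $u$. For $u\in F^d$ define the derivative
\[
\partial_u(x_{i_1}\cdots x_{i_j})=\sum_{t=1}^j(-1)^{t-1}x_{i_t}(u)\,x_{i_1}\cdots x_{i_{t-1}}x_{i_{t+1}}\cdots x_{i_j}.
\]
On the free algebra it satisfies $\partial_u(gg')=(\partial_ug)g'+(-1)^{\deg g}g\,\partial_ug'$ and annihilates the left-hand sides in \eqref{eq:rel}. Hence it is well defined on $P$, where it obeys the Leibniz rule
\begin{equation}\label{eq:leibniz}
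\partial_u(xg)=x(u)\,g-x\,\partial_ug\qquad(x\in P_1,\ g\in P).
\end{equation}

\begin{lemma}\label{lem:rank}
If $u\ne0$, then $\dim\partial_uP_j=\beta_j$ for all $j\ge0$.
\end{lemma}
\begin{proof}
Using \eqref{eq:leibniz} twice gives $\partial_u^2(xg)=x\,\partial_u^2g$, so $\partial_u^2=0$ by induction on the degree. Choose $x$ with $x(u)=1$. If $\partial_ug=0$, then $g=\partial_u(xg)$. Thus the kernel of $\partial_u$ on $P_j$ is $\partial_uP_{j+1}$, and $\dim\partial_uP_j+\dim\partial_uP_{j+1}=l_j$. The $\beta_j$ satisfy the same recursion, and both sequences start with $0$.
\end{proof}

\subsection{The parity checks as one equation}

We recall the definition of the codes from \cite{DLW} and \cite[Sec.~III-E]{PB2}, writing it in a basis. Let $U=F^d=W\oplus V$, where $W$ is spanned by the unit vectors $e_1,\dots,e_k$ and $V$ by $e_{k+1},\dots,e_d$. The nodes are assigned vectors $u_1,\dots,u_n\in U$ such that any $d$ of them span $U$ and any $k$ of them span $U/V$. Vandermonde vectors will do if $|F|\ge n$.

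Let $\phi$ be a linear functional on $\bigoplus_{p+q=m}V^{\otimes p}\otimes U\otimes\Lambda^qW$. For a word $\alpha=\alpha_1\cdots\alpha_p$ over $\{k+1,\dots,d\}$ and a set $I\subseteq[k]$ with $p+|I|=m$, write
\[
\phi(\alpha;u;I)=\phi(e_{\alpha_1}\otimes\dots\otimes e_{\alpha_p}\otimes u\otimes e_I),
\]
where $e_I$ is the increasing wedge product. Put $\sigma(i,I)=(-1)^{|\{j\in I:\,j<i\}|}$. The functional $\phi$ is a \emph{file} if
\begin{equation}\label{eq:checks}
\phi(\alpha_1\cdots\alpha_{p-1};e_{\alpha_p};I)=\sum_{i\in I}\sigma(i,I)\,\phi(\alpha;e_i;I\setminus\{i\})
\qquad\text{whenever }p+|I|=m+1,
\end{equation}
where the left-hand side is read as $0$ for $p=0$. (The right-hand side is the value of $\phi$ on the co-wedge product of \cite{DLW}.) Node $h$ stores the $l$ symbols $\phi(\alpha;u_h;I)$.

We record these symbols as coefficients in the basis
\[
\mu_{\alpha,I}=(-1)^{p(p-1)/2}\,x_{\alpha_p}\cdots x_{\alpha_1}x_I
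\]
of $P$. Namely, set $g_i=\sum_{\alpha,I}\phi(\alpha;e_i;I)\mu_{\alpha,I}$. The map $\phi\mapsto(g_1,\dots,g_d)$ identifies the space of all functionals with $(P_m)^d$, and node $h$ stores the coefficients of
\begin{equation}\label{eq:node}
C_h=\sum_{i=1}^dx_i(u_h)\,g_i\in P_m .
\end{equation}

\begin{lemma}\label{lem:code}
The functional $\phi$ is a file if and only if
\begin{equation}\label{eq:one}
x_1g_1+\dots+x_dg_d=0 .
\end{equation}
\end{lemma}
\begin{proof}
For a word $\alpha$ of length $p$, the product $x_i\mu_{\alpha,I}$ equals $(-1)^p\mu_{\alpha i,I}$ if $i>k$, equals $(-1)^p\sigma(i,I)\mu_{\alpha,I\cup\{i\}}$ if $i\in[k]\setminus I$, and vanishes if $i\in I$. So for $p+|I|=m+1$, the coefficient of $\mu_{\alpha,I}$ in $\sum_ix_ig_i$ is $(-1)^p$ times the difference of the right and left sides of \eqref{eq:checks}.
\end{proof}

Every element of $P_{m+1}$ has the form $\sum_ix_ig_i$, so the space of files has dimension $dl_m-l_{m+1}=M$.

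\subsection{IP repair}

The vectors $u_h$, $h\in D$, form a basis of $U$. Let $y_h\in P_1$, $h\in D$, be the dual basis, so that
\begin{equation}\label{eq:dual}
x_i=\sum_{h\in D}x_i(u_h)\,y_h\qquad(i\in[d]).
\end{equation}
We can now prove the main result, \cite[Lemma~III.4]{PB2}, together with the repair property on which it rests.

\begin{theorem}\label{thm:main}
Consider a Moulin code with $n>d\ge k\ge m\ge1$, a failed node $f$, and any set $D$ of $d$ helpers. The repair data $S_h=\partial_{u_f}C_h$ consists of $\beta$ symbols, and
\begin{equation}\label{eq:repair}
C_f=\sum_{h\in D}y_hS_h .
\end{equation}
Consequently, any set $A\subseteq D$ may replace its data $S_A$ with the $l$ symbols of $\xi(A)=\sum_{h\in A}y_hS_h\in P_m$.
\end{theorem}
\begin{proof}
Write $\partial=\partial_{u_f}$. Since $u_f\neq0$, Lemma~\ref{lem:rank} shows that $S_h$ lies in the fixed $\beta$-dimensional space $\partial P_m$. Apply $\partial$ to \eqref{eq:one}. By \eqref{eq:leibniz}, and then by \eqref{eq:node} and \eqref{eq:dual},
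\[
0=\sum_ix_i(u_f)\,g_i-\sum_ix_i\,\partial g_i=C_f-\sum_{h\in D}y_h\,\partial C_h .\qedhere
\]
\end{proof}

The coefficients of $S_h$ are the very symbols that helper $h$ supplies in \cite{DLW,PB2}. The proof does not use this fact, and we verify it in the Appendix.

\section{The Optimal Repair Bandwidth}\label{sec:opt}

Formula \eqref{eq:repair} shows that $\xi(A)$ is not an arbitrary element of $P_m$. It lies in $Q_m(A)$, where
\[
Q_j(A)=\sum_{h\in A}y_hP_{j-1}\subseteq P_j .
\]
The dimension of this space gives an upper bound on the bandwidth when $j=m$, and a matching lower bound when $j=m+1$. We will use the identities
\begin{equation}\label{eq:ids}
M=kl-\binom k{m+1},\qquad l=(d-k+1)\beta+\binom{k-1}m,
\end{equation}
which follow from $l_{m+1}=(d-k)l_m+\binom k{m+1}$ and $\beta_{m+1}=(d-k)\beta_m+\binom{k-1}m$.

\begin{lemma}\label{lem:Q}
Let $D$ be any set of $d$ nodes, let $A\subseteq D$, and suppose that $b=d-|A|\le k$. Then $\dim Q_j(A)=l_j-\binom bj$ for all $j\ge1$.
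\end{lemma}
\begin{proof}
Let $B=D\setminus A$. The map $\pi:P_1\to F^B$, $x\mapsto(x(u_h))_{h\in B}$, has kernel $Y=\operatorname{span}\{y_h:h\in A\}$. The vectors $u_h$, $h\in B$, are independent modulo $V$, so $\pi$ maps some subspace $Z\subseteq\operatorname{span}\{x_1,\dots,x_k\}$ isomorphically onto $F^B$. Thus $P_1=Y\oplus Z$.

Relations \eqref{eq:rel} hold for vectors in any exterior algebra. Hence $\pi$ extends to a surjective homomorphism of graded algebras $P\to\Lambda(F^B)$. It annihilates $Q_j(A)$, so the codimension of $Q_j(A)$ in $P_j$ is at least $\binom bj$.

Conversely, $P_j$ is spanned by products of $j$ elements of $Y\cup Z$. The elements of $Z$ square to zero and anticommute with all of $P_1$. If a product has a factor in $Y$, then the leftmost such factor can be moved to the front, and the product lies in $Q_j(A)$. The remaining products span a space of dimension at most $\binom bj$.
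\end{proof}

For $d=k$, the count in the next lemma also arises in the study of secure determinant codes \cite{EKM}.

\begin{lemma}\label{lem:entropy}
For any set $B$ of $b\le k$ nodes of a Moulin code, $H(C_B)=bl-\binom b{m+1}$. In particular, if $b\le k-1$ and $f\notin B$, then $H(C_f\mid C_B)=l-\binom bm$.
\end{lemma}
\begin{proof}
Extend $B$ to a set $D$ of $d$ nodes and let $A=D\setminus B$. The map $(g_i)_{i\in[d]}\mapsto(C_h)_{h\in D}$ is a bijection of $(P_m)^d$, and by \eqref{eq:dual} it turns \eqref{eq:one} into $\sum_{h\in D}y_hC_h=0$. The files with $C_B=0$ therefore correspond to the kernel of the surjection $(P_m)^A\to Q_{m+1}(A)$ given by $(C_h)\mapsto\sum_{h\in A}y_hC_h$. By Lemma~\ref{lem:Q}, this kernel has dimension $(d-b)l-l_{m+1}+\binom b{m+1}$. Subtracting it from $M=dl-l_{m+1}$ gives the rank of the linear map from files to $C_B$, which equals $H(C_B)$. The second claim follows by Pascal's rule.
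\end{proof}

Define
\[
r(a)=\begin{cases}a\beta,&0\le a\le d-k+1,\\[2pt] l-\binom{d-a}m,&d-k+1\le a\le d.\end{cases}
\]
By \eqref{eq:ids}, the two expressions agree at $a=d-k+1$.

\begin{theorem}\label{thm:opt}
Consider a Moulin code with the repair data $S_h$ of Theorem~\ref{thm:main}.

(1) For any $A\subseteq D$, there is a function $R_A$ of $S_A$ that consists of $r(|A|)$ symbols and satisfies $H(C_f\mid R_A,S_{D\setminus A})=0$. Every message that satisfies this condition, linear or not, has entropy at least $r(|A|)$.

(2) On any repair tree, the smallest bandwidth of a repair protocol is $\sum_{v\in D}r(|A_v|)$, where $A_v$ consists of $v$ and its descendants.
\end{theorem}
\begin{proof}
(1) Let $a=|A|$. If $a>d-k+1$, send the coordinates of $\xi(A)$ in a basis of $Q_m(A)$. By Lemma~\ref{lem:Q} there are $r(a)$ of them, and Lemmas~\ref{lem:cut} and~\ref{lem:entropy} with $B=D\setminus A$ give $H(R_A)\ge r(a)$.

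If $a\le d-k+1$, send $S_A$ itself. For the lower bound, apply the same two lemmas to a set $B\subseteq D\setminus A$ of size $k-1$. By \eqref{eq:ids},
\[
H(R_A)\ge l-\binom{k-1}m-(d-k+1-a)\beta=a\beta .
\]

(2) In any protocol, $C_f$ is determined by the message of $v$ and by $S_{D\setminus A_v}$, so the lower bound follows from (1). To attain it, let $v$ forward $S_{A_v}$ if $|A_v|\le d-k+1$. Otherwise let it send $\xi(A_v)=y_vS_v+\sum_c\xi(A_c)$ in a basis of $Q_m(A_v)$, where $c$ runs over the children of $v$. Each $\xi(A_c)$ has either been received or can be computed from forwarded data. The root obtains $\xi(D)=C_f$ by summing over its children in the same way.
\end{proof}

\begin{example}\label{ex:moulin}
Take the running example of \cite{PB2}, a tree in which the root has two children and each of them has two children. Let $n=7$, $k=5$, $d=6$, $m=3$, so that $l=26$, $\beta=11$, $M=125$. Relaying costs $110$ symbols, and the procedure of \cite{PB2} costs $96$. Since $r(1)=11$ and $r(3)=25$, the optimum is $4\cdot11+2\cdot25=94$. For a set of three helpers, the general bound \eqref{eq:general} gives only $21$.
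\end{example}

\section{Other Code Families}\label{sec:other}

\subsection{Determinant codes}

Let $d=k$, so that $P$ is the exterior algebra. In a determinant code (see \cite{EM19} or \cite[Sec.~IV-A]{PB2}), the data matrix $(c_{I,i})$ has rows indexed by the $m$-subsets of $[d]$ and columns indexed by $[d]$. Its entries are subject only to the checks
\[
\sum_{i\in J}\sigma(i,J)\,c_{J\setminus\{i\},i}=0\qquad(J\subseteq[d],\ |J|=m+1),
\]
and node $h$ stores the product of this matrix and the $h$th column $u_h$ of the encoding matrix. With $g_i=\sum_Ic_{I,i}x_I$, these are exactly \eqref{eq:one} and \eqref{eq:node}. The repair matrix used in \cite{PB2} is the matrix of $-\partial_{u_f}$. Hence Theorems~\ref{thm:main} and~\ref{thm:opt} apply to determinant codes, and the separate treatment in \cite[Lemma~IV.1, Prop.~IV.2, and Appendix]{PB2} is not needed.

Here $r(a)=\binom dm-\binom{d-a}m$. The same expression occurs in \cite[Thm.~2]{EM19} in a different role, as the amount of data sent by one helper to $a$ failed nodes.

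\begin{example}
On the tree of Example~\ref{ex:moulin}, let $k=d=6$ and $m=3$, so that $l=20$ and $\beta=10$. Relaying costs $100$ symbols, the procedure of \cite{PB2} costs $80$, and the optimum is $4\cdot10+2\cdot19=78$.
\end{example}

\subsection{Generalized product-matrix codes}

For the MSR codes of \cite{DW}, which extend those of \cite{RSK}, the argument in \cite[Sec.~III-C]{PB2} is already short. We restate it for completeness. The file is a functional $\phi$ on $F^t\otimes E_t$, where $E_j$ is the space of homogeneous polynomials of degree $j$ in $k-t+1$ commuting variables. The nodes are assigned $\lambda_h\in F^t$ and $\eta_h\in E_1$ such that any $d$ of the spaces $\lambda_h\otimes\eta_hE_{t-2}$ span $F^t\otimes E_{t-1}$. Node $h$ stores the functional $C_h(g)=\phi(\lambda_h\otimes\eta_hg)$ on $E_{t-1}$ and supplies the functional $S_h(g)=C_h(\eta_fg)$ on $E_{t-2}$.

Choose linear maps $L_h:E_{t-1}\to E_{t-2}$ such that $\lambda_f\otimes g=\sum_{h\in D}\lambda_h\otimes\eta_hL_h(g)$. Multiplying by $\eta_f$ and applying $\phi$ gives $C_f=\sum_{h\in D}S_h\circ L_h$. Any set of helpers may again send its partial sum, which consists of $l=\dim E_{t-1}$ symbols.

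\section{Data Retrieval}\label{sec:retrieval}

By Lemma~\ref{lem:entropy} and \eqref{eq:ids}, any $k$ nodes of a Moulin code have joint entropy $M$, so they determine the file. The lemma also shows how much each of them has to send.

\begin{corollary}
Let $h_1,\dots,h_k$ be distinct nodes of a Moulin code. The file can be retrieved by downloading $l-\binom{j-1}m$ stored symbols from $h_j$, $j=1,\dots,k$, for a total of $M$ symbols. In any retrieval scheme that uses these $k$ nodes, any $a$ of them must together send at least $\sum_{i=k-a}^{k-1}\big(l-\binom im\big)$ symbols. The last $a$ nodes of the above scheme meet this bound.
\end{corollary}
\begin{proof}
Regard the stored symbols as linear functionals of the file. Build a basis of their span by taking symbols from $h_1,\dots,h_k$ in turn. Node $h_j$ adds $H(C_{h_j}\mid C_{h_1},\dots,C_{h_{j-1}})=l-\binom{j-1}m$ elements to the basis. For the lower bound, the message of $a$ nodes has entropy at least that of the file given the other $k-a$ nodes. By Lemma~\ref{lem:entropy} and the chain rule, this is the stated sum.
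\end{proof}

For $m=1$ write $g_i=\sum_jc_{ij}x_j$. Equation \eqref{eq:one} says that the matrix $(c_{ij})$ is symmetric and that $c_{ij}=0$ for $i,j>k$. This is the product-matrix MBR code of \cite{RSK}, and the corollary gives the download sizes $d,d-1,\dots,d-k+1$ obtained for it in \cite[Sec.~V-B]{PB2}.

\section{Concluding Remarks}

Theorem~\ref{thm:opt} concerns Moulin codes with their standard repair data. It does not exclude further savings from other codes with the same parameters, or from letting some helpers contribute more than $\beta$ symbols, as in \cite{PB3}.

We have not treated cascade codes. For them, compression to $l$ symbols follows from the linear repair scheme of \cite{EM20}, as noted in \cite{PB2}. It would be of interest to know whether they also admit a description of the form \eqref{eq:one}.

\appendix[The repair data in tensor notation]

Write $u_f=v+w$ with $v\in V$ and $w\in W$. In \cite{DLW,PB2}, for each word $\alpha$ of length $p$ and each set $I$ of size $q$ with $p+q=m-1$, helper $h$ supplies the value of $\phi$ on the coboundary
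\begin{multline*}
\sum_{t=0}^p(-1)^te_{\alpha_1}\otimes\dots\otimes e_{\alpha_t}\otimes v\otimes e_{\alpha_{t+1}}\otimes\dots\otimes e_{\alpha_p}\otimes u_h\otimes e_I\\
+(-1)^{p+q}e_{\alpha_1}\otimes\dots\otimes e_{\alpha_p}\otimes u_h\otimes(e_I\wedge w).
\end{multline*}
Since $(-1)^qe_I\wedge e_i=\sigma(i,I)e_{I\cup\{i\}}$ for $i\in[k]\setminus I$, this value is
\begin{multline}\label{eq:cob}
\sum_{t=0}^p(-1)^t\sum_{i>k}x_i(u_f)\,\phi(\alpha_1\cdots\alpha_t\,i\,\alpha_{t+1}\cdots\alpha_p;u_h;I)\\
+(-1)^p\sum_{i\in[k]\setminus I}\sigma(i,I)\,x_i(u_f)\,\phi(\alpha;u_h;I\cup\{i\}).
\end{multline}
On the other hand, let $\gamma$ be a word of length $j$, and let $\gamma^{(t)}$ be $\gamma$ with its $t$th letter deleted. The definitions of $\partial_u$ and $\mu_{\gamma,J}$ give
\[
\partial_u\mu_{\gamma,J}=\sum_{t=1}^j(-1)^{t-1}x_{\gamma_t}(u)\,\mu_{\gamma^{(t)},J}
+(-1)^j\sum_{i\in J}\sigma(i,J)\,x_i(u)\,\mu_{\gamma,J\setminus\{i\}} .
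\]
The sign in the first sum is the product of $(-1)^{j-t}$, from the position of $x_{\gamma_t}$ in the reversed word, and $(-1)^{j-1}$, from the signs in the definition of the basis. Since $C_h=\sum_{\gamma,J}\phi(\gamma;u_h;J)\mu_{\gamma,J}$, the coefficient of $\mu_{\alpha,I}$ in $S_h=\partial_{u_f}C_h$ is exactly \eqref{eq:cob}.

\end{document}
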